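# A Cantor Theorem for Spaces of Operators

Claude

*Autonomous unpublished manuscript*

We prove that no real or complex Banach space $E$ of dimension greater than one is isomorphic to the space $\mathrm L(E)$ of its bounded linear operators. More generally, $\mathrm L(E)$ cannot be isomorphic both to a subspace and to a quotient of such a space. Hence no continuous bilinear mapping $E\times E\to E$ represents every operator exactly once, in the sense of Lax and Milgram. One step of the proof shows that a Banach space containing its injective tensor square has the Schur property or contains $c_0$. Another is a transfinite dichotomy derived from the minimax theorem.

*Keywords:* Spaces of operators, Lax–Milgram theorem, injective tensor product, minimax theorem

*2020 Mathematics Subject Classification:* 46B28, 46B03, 46B26, 49K35

**Contents**

1. Introduction
2. The tensor square theorem
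3. A transfinite dichotomy
4. Application to spaces of operators and to the Lax–Milgram theorem

## 1. Introduction

A *Lax–Milgram theorem* asserts, for a continuous bilinear mapping $a:E\times F\to G$ between Banach spaces, that

$$\text{for each } T\in \mathrm L(F,G) \text{ there is exactly one } x_0\in E \text{ with } T=a(x_0,\cdot). \tag{1}$$

Here $\mathrm L(F,G)$ is the space of bounded linear operators from $F$ into $G$. In the classical case $E=F$ is a Hilbert space, $G=\mathbb R$ and $a$ is coercive. Vector-valued versions were studied in [14] and [23], and Ruiz Galán [20, Theorem 3.2] used a minimax inequality to describe the individual operators that $a$ represents when $E$ is reflexive. He ends that discussion with a question of Semenov [23, Problem 1]: must every continuous bilinear mapping $\ell_2\times\ell_2\to\ell_2$ fail to represent some operator?

For $\ell_2$ the answer is yes, simply because $\mathrm L(\ell_2)$ is not separable. This leaves open whether a better space could be chosen. By the open mapping theorem, (1) holds for some $a:E\times E\to E$ precisely when $E$ is isomorphic to $\mathrm L(E):=\mathrm L(E,E)$. So the question is whether Banach spaces obey an analogue of Cantor's theorem. Such an analogue is false in other categories, for instance in Scott's continuous lattices [22].

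The familiar obstructions need hypotheses. If $E$ has an unconditional basis, then $\mathrm L(E)$ is not separable. If $E$ is infinite-dimensional, reflexive and has the approximation property, then $\mathrm L(E)$ is not reflexive [11]. But $\mathrm L(E)$ is separable for the space of Argyros and Haydon [4]. For the reflexive scalar-plus-compact space of Wang and Zhu [25], so are all the iterated duals of $\mathrm L(E)$. Moreover, $\mathrm L(E)$ can be isomorphic to $E^*$ (Example 4.8). Our main result, Theorem 4.3, has the following consequence, which needs no such hypothesis.

> *If $\dim E>1$, then $\mathrm L(E)$ is not isomorphic to $E$, nor to a complemented subspace of $E$.*

Section 2 shows that a Banach space which contains its injective tensor square has the Schur property or contains $c_0$ (Theorem 2.6). The closest results we know are that tensor products of infinite-dimensional spaces are never superreflexive [19], and that the second and third projective tensor powers of $c_0$ are not isomorphic [7]. No single tensor power suffices for Theorem 2.6, since all injective tensor powers of the dual of Tsirelson's original space are reflexive [2].

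Theorem 2.6 forces a counterexample to contain $\ell_1$, and then to have density at least an inaccessible cardinal. Section 3 provides the tool which excludes this last case within ZFC. It rests on the following case of Fan's theorem ([9, Theorem 2], [20, Theorem 1.1]).

**Theorem 1.1 (Fan).** *Let $X$ be a nonempty compact convex subset of a topological vector space and $V$ a nonempty convex set. If $\Phi:X\times V\to\mathbb R$ is affine in each variable and continuous in the first, then*

$$\max_{x\in X}\inf_{v\in V}\Phi(x,v)=\inf_{v\in V}\max_{x\in X}\Phi(x,v).$$

Section 4 contains the main theorem and its consequences for (1). We do not decide whether existence without uniqueness can hold in (1) for some $E=F=G$ of infinite dimension.

Scalars are real until Remark 4.7, which covers the complex case. We write $B_E$ for the closed unit ball, $\operatorname{dens}E$ for the density character, and $\mathfrak c=2^{\aleph_0}$. The notation $Y\hookrightarrow E$ means that $Y$ is isomorphic to a closed subspace of $E$. The injective tensor product $Y\widehat\otimes_\varepsilon E$ carries the norm

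$$\Big\|\sum_i y_i\otimes x_i\Big\|=\sup_{g\in B_{Y^*}}\Big\|\sum_i g(y_i)x_i\Big\|.$$

It respects embeddings in each factor, and $E^*\widehat\otimes_\varepsilon E$ is the closure of the finite-rank operators in $\mathrm L(E)$. For these and other standard facts see [1, 21].

## 2. The tensor square theorem

In this section all families of scalars $t=(t_i)_{i\in I}$ are finitely supported. A *probability vector on* $A\subset I$ is a nonnegative family with sum $1$ that vanishes off $A$. For a nonempty collection $\mathcal F$ of finite subsets of $I$ we put

$$\|t\|_{\mathcal F}:=\sup_{A\in\mathcal F}\sum_{i\in A}|t_i|.$$

**Definition 2.1.** Let $\mathbf y=(y_i)_{i\in I}$ be a family of unit vectors in a Banach space $E$, and let $\delta>0$. We denote by $\mathcal F_\delta(\mathbf y)$ the collection of finite sets $A\subset I$ for which some $g\in B_{E^*}$ satisfies $|g(y_i)|\ge\delta$ for all $i\in A$. The family $\mathbf y$ is *$\delta$-sparse* if the members of $\mathcal F_\delta(\mathbf y)$ have bounded cardinality.

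The key observation is that repeated tensoring suppresses the small values of functionals, while the constant of the embedding does not accumulate.

**Lemma 2.2.** *Suppose that $E\widehat\otimes_\varepsilon E\hookrightarrow E$. Then there is $0<\delta<1$ with the following property. For every family $\mathbf y=(y_i)_{i\in I}$ of unit vectors in $E$ there are unit vectors $x_i^m\in E$ $(i\in I,\ m\ge0)$ such that*

$$\Big\|\sum_i t_i x_i^{d(i)}\Big\|\le\frac1\delta\|t\|_{\mathcal F_\delta(\mathbf y)}+\sum_i 2^{-d(i)}|t_i| \tag{2}$$

*for all $t$ and all $d:I\to\{0,1,2,\dots\}$.*

**Proof.** Choose $C\ge1$ and an operator $J:E\widehat\otimes_\varepsilon E\to E$ with $\|u\|\le\|Ju\|\le C\|u\|$. Put $\delta:=1/(2C)$ and $\mathcal F:=\mathcal F_\delta(\mathbf y)$. Define

$$x_i^0:=y_i,\qquad x_i^{m}:=c_i^m\,J(y_i\otimes x_i^{m-1})\quad(m\ge1),$$

where $c_i^m\in(0,1]$ is the normalizing factor.

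We prove (2) by induction on the maximum of $d$ over the support of $t$. Indices with $d(i)=0$ are covered by the triangle inequality and the last sum in (2). We may therefore assume that $d\ge1$ on the support of $t$. Then

$$\Big\|\sum_i t_i x_i^{d(i)}\Big\|\le C\sup_{g\in B_{E^*}}\Big\|\sum_i t_i c_i^{d(i)}g(y_i)\,x_i^{d(i)-1}\Big\|.$$

Fix $g$. The set $A:=\{i: t_i\neq0,\ |g(y_i)|\ge\delta\}$ belongs to $\mathcal F$. Put $s_i:=t_ic_i^{d(i)}g(y_i)/\delta$ for $i$ in the support of $t$ outside $A$, and $s_i:=0$ otherwise. Then $|s_i|\le|t_i|$, and the induction hypothesis gives

$$\begin{aligned}
C\Big\|\sum_i t_i c_i^{d(i)}g(y_i)\,x_i^{d(i)-1}\Big\|
&\le C\|t\|_{\mathcal F}+\frac12\Big\|\sum_i s_ix_i^{d(i)-1}\Big\|\\
&\le C\|t\|_{\mathcal F}+\frac12\Big(2C\|t\|_{\mathcal F}+\sum_i2^{1-d(i)}|t_i|\Big).
\end{aligned}$$

The last expression is the right-hand side of (2). □

We shall apply (2) to a weakly null sequence of least possible complexity. Measuring that complexity by ordinals goes back to Alspach and Argyros [3]. Lemma 2.5 below is an ordinal form of Pták's lemma [16], close to the results on repeated averages in [5]. We give direct proofs of what we need.

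Call a nonempty collection $\mathcal F$ of finite subsets of $\mathbb N=\{1,2,\dots\}$ *compact* if it is closed under taking subsets and contains no infinite strictly increasing chain. It is then closed in $\{0,1\}^{\mathbb N}$. Well-founded recursion defines the ordinals

$$\rho_{\mathcal F}(A):=\sup\{\rho_{\mathcal F}(A')+1: A\subsetneq A'\in\mathcal F\}\qquad(A\in\mathcal F),$$

and the *rank* of $\mathcal F$ is $r(\mathcal F):=\rho_{\mathcal F}(\emptyset)$. For $A\in\mathcal F$ and $\alpha\le\rho_{\mathcal F}(A)$, the collection

$$\mathcal F[A,\alpha]:=\{A'\subset\mathbb N\setminus A: A\cup A'\in\mathcal F,\ \rho_{\mathcal F}(A\cup A')\ge\alpha\}$$

is compact too.

**Lemma 2.3.** *Let $\mathcal F$ and $\mathcal G$ be compact.*

(i) *$\mathcal F\cup\mathcal G$ is compact, and $r(\mathcal F\cup\mathcal G)\le\max\{r(\mathcal F),r(\mathcal G)\}$.*

(ii) *If $\rho_{\mathcal F}(A)=\alpha+\beta$, then $r(\mathcal F[A,\alpha])=\beta$.*

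**Proof.** (i) Assign to $A\in\mathcal F\cup\mathcal G$ the largest of those values $\rho_{\mathcal F}(A)$, $\rho_{\mathcal G}(A)$ that are defined. Both collections are closed under subsets, so this ordinal strictly decreases when $A$ strictly increases. Both assertions follow.

(ii) Write $\mathcal F':=\mathcal F[A,\alpha]$. We show by well-founded induction that

$$\rho_{\mathcal F}(A\cup A')=\alpha+\rho_{\mathcal F'}(A')\qquad(A'\in\mathcal F').$$

The supremum defining the left-hand side is at least $\alpha$. The supersets with $\rho_{\mathcal F}<\alpha$ contribute at most $\alpha$ to it. The other supersets are the sets $A\cup A''$ with $A'\subsetneq A''\in\mathcal F'$, and they contribute $\alpha+\rho_{\mathcal F'}(A'')+1$. This gives the formula, and $A'=\emptyset$ gives (ii). □

**Lemma 2.4.** *Let $\mathcal F$ be compact with $r(\mathcal F)<\omega^\xi k$, where $\xi$ is an ordinal and $k\in\mathbb N$. To each finite $S\subset\mathbb N$ one can assign a compact collection $\mathcal F_S$ of rank less than $\omega^\xi$ so that the following holds. If $A_1,\dots,A_N$ are pairwise disjoint finite sets, $\mu_n$ is a probability vector on $A_n$, and*

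$$\|\mu_n\|_{\mathcal F_{A_1\cup\dots\cup A_{n-1}}}\le2^{-n} \tag{3}$$

*for $n=1,\dots,N$, then $\|\mu_1+\dots+\mu_N\|_{\mathcal F}\le k$.*

**Proof.** For $A\in\mathcal F$ write $\rho_{\mathcal F}(A)=\omega^\xi j(A)+\beta$, with $0\le j(A)<k$ and $\beta<\omega^\xi$. By Lemma 2.3, the finite union

$$\mathcal F_S:=\bigcup_{A\in\mathcal F,\ A\subset S}\mathcal F[A,\omega^\xi j(A)]$$

has rank less than $\omega^\xi$.

Let $H\in\mathcal F$ and $H_n:=H\cap(A_1\cup\dots\cup A_n)$. The integers $j(H_0)\ge j(H_1)\ge\cdots$ drop at most $k-1$ times. If $j(H_n)=j(H_{n-1})$, then $H\cap A_n\in\mathcal F[H_{n-1},\omega^\xi j(H_{n-1})]$, so $\mu_n$ gives $H$ mass at most $2^{-n}$. The total mass of $H$ is therefore at most $(k-1)+1$. □

**Lemma 2.5.** *Let $\mathcal F$ and $\mathcal G$ be compact with $r(\mathcal F)<\omega^\xi\le r(\mathcal G)$, and let $\eta>0$. Then some member of $\mathcal G$ carries a probability vector $\mu$ with $\|\mu\|_{\mathcal F}\le\eta$.*

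**Proof.** We use induction on $\xi$. If $\xi=0$, then $\mathcal F=\{\emptyset\}\neq\mathcal G$ and the claim is trivial.

Let $\xi>0$. Choose $\zeta<\xi$ and $k$ with $r(\mathcal F)<\omega^\zeta k$, and take the collections $\mathcal F_S$ that Lemma 2.4 provides for $\zeta$ and $k$. Fix $N\ge k/\eta$. We construct disjoint sets $A_n$ and probability vectors $\mu_n$ on them, satisfying (3), such that

$$S_n:=A_1\cup\dots\cup A_n\in\mathcal G,\qquad \rho_{\mathcal G}(S_n)\ge\omega^\zeta(N-n).$$

These conditions hold for $S_0=\emptyset$. If they hold for $S_{n-1}$ and $n\le N$, then $\mathcal G[S_{n-1},\omega^\zeta(N-n)]$ has rank at least $\omega^\zeta$, by Lemma 2.3. The induction hypothesis, applied to this collection and to $\mathcal F_{S_{n-1}}$, yields $A_n$ and $\mu_n$.

Finally, $\mu:=(\mu_1+\dots+\mu_N)/N$ is a probability vector on $S_N$ with $\|\mu\|_{\mathcal F}\le k/N$. □

Recall that a space has the *Schur property* if its weakly null sequences are norm null.

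**Theorem 2.6.** *If $E$ is a Banach space and $E\widehat\otimes_\varepsilon E\hookrightarrow E$, then $E$ has the Schur property or $c_0\hookrightarrow E$.*

**Proof.** Let $\delta$ be as in Lemma 2.2. For every weakly null sequence $\mathbf y$ of unit vectors, $\mathcal F_\delta(\mathbf y)$ is compact. Indeed, a weak\* cluster point $g$ of the functionals attached to an infinite increasing chain would satisfy $|g(y_i)|\ge\delta$ infinitely often.

Suppose that $E$ fails the Schur property, so that such sequences exist. Choose one for which $\mathcal F:=\mathcal F_\delta(\mathbf y)$ has *minimal rank*. Since $\mathcal F$ contains all singletons, there are $\xi$ and $k$ with

$$\omega^\xi\le r(\mathcal F)<\omega^\xi k.$$

Apply Lemma 2.2 with $d(i)=i$. With $K:=1+1/\delta$, the unit vectors $z_i:=x_i^i$ satisfy

$$\Big\|\sum_i t_iz_i\Big\|\le K\|t\|_{\mathcal F}. \tag{4}$$

The sequence $\mathbf z=(z_i)$ is weakly null. To see this, note that the coordinate functions on the compact space $\mathcal F\subset\{0,1\}^{\mathbb N}$ are bounded and tend to zero pointwise, hence weakly in $C(\mathcal F)$. By Mazur's theorem, every infinite subset of $\mathbb N$ carries probability vectors $\mu$ with $\|\mu\|_{\mathcal F}$ arbitrarily small. By (4), no functional can stay above a positive constant along a subsequence of $\mathbf z$.

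For finite $S\subset\mathbb N$, minimality applied to $(z_i)_{i\notin S}$ shows that

$$\{A\in\mathcal F_\delta(\mathbf z):A\cap S=\emptyset\}$$

has rank at least $\omega^\xi$. On the other hand, the collection $\mathcal F_S$ of Lemma 2.4 has rank less than $\omega^\xi$. Using Lemma 2.5 repeatedly, we obtain pairwise disjoint sets $A_n\in\mathcal F_\delta(\mathbf z)$ and probability vectors $\mu_n$ on $A_n$ satisfying (3) for all $n\in\mathbb N$.

Since $A_n\in\mathcal F_\delta(\mathbf z)$, there are signs $\sigma_i$ for which

$$u_n:=\sum_{i\in A_n}\sigma_i\mu_n(i)z_i$$

has norm at least $\delta$. By (4) and Lemma 2.4,

$$\Big\|\sum_{n=1}^N a_nu_n\Big\|\le Kk\max_n|a_n|$$

for all scalars $a_n$. Thus $\sum u_n$ is weakly unconditionally Cauchy but not convergent. The Bessaga–Pełczyński theorem [6] gives $c_0\hookrightarrow E$. □

**Corollary 2.7.** *No reflexive Banach space of dimension greater than one is isomorphic to its injective or to its projective tensor square.*

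**Proof.** In finite dimensions this is clear. An infinite-dimensional reflexive space satisfies neither alternative of Theorem 2.6, which settles the injective case. If $E\widehat\otimes_\pi E$ is isomorphic to $E$, then $E^*\widehat\otimes_\varepsilon E^*\subset(E\widehat\otimes_\pi E)^*\hookrightarrow E^*$, and the same argument applies to $E^*$. □

## 3. A transfinite dichotomy

Throughout this section $\lambda$ is a regular cardinal greater than $\mathfrak c$. The following notion is a transfinite form of James's criterion for nonreflexivity.

**Definition 3.1.** A Banach space $Z$ has the *$\lambda$-order property* if there are bounded families $(p_\alpha)_{\alpha<\lambda}$ in $Z$ and $(\tau_\beta)_{\beta<\lambda}$ in $Z^*$ such that $\tau_\beta(p_\alpha)=1$ for $\beta<\alpha$ and $\tau_\beta(p_\alpha)=0$ for $\beta\ge\alpha$.

We shall prove that the bidual of such a space contains $\ell_1(\lambda)$ or sparse families of size $\lambda$. The countable antecedent is the relation between the oscillation of Baire-one functions and $\ell_1$ spreading models of convex blocks, due to Haydon, Odell and Rosenthal [10]. No Ramsey theorem is available at a general $\lambda$, and compactness and Theorem 1.1 take its place.

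**Lemma 3.2.** *If $|\Gamma|<\lambda$, then every monotone family $(C_\alpha)_{\alpha<\lambda}$ of closed subsets of $\mathbb R^\Gamma$ is eventually constant.*

**Proof.** The space $\mathbb R^\Gamma$ has a base of cardinality less than $\lambda$. Whether a given basic open set meets $C_\alpha$ is eventually independent of $\alpha$. By regularity, one threshold serves for all basic sets, and a closed set is determined by the basic sets that it meets. □

Fix a Banach space $Z$ and a family $(p_\gamma)_{\gamma<\lambda}$ in $B_Z$. Let $B:=B_{Z^*}$, with the weak\* topology. For $\alpha<\beta\le\lambda$, let $K[\alpha,\beta)$ be the weak\* closed convex hull in $Z^{**}$ of $\{p_\gamma:\alpha\le\gamma<\beta\}$. By compactness we may fix

$$p\in\bigcap_{\alpha<\lambda}K[\alpha,\lambda).$$

For $\phi\in B$ we write $\phi|\alpha:=(\phi(p_\gamma))_{\gamma<\alpha}$, and we use the same notation coordinatewise for finite tuples of elements of $B$. For sets $D,D'$ of functionals, or of tuples of the same length, we write $D\to D'$ if

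$$\phi\in D,\ \alpha<\lambda\ \Rightarrow\ \text{there exists }\phi'\in D'\text{ with }\phi'|\alpha=\phi|\alpha.$$

**Definition 3.3.** A finite real sequence $(s_1,\dots,s_m)$ is *admissible* if there are nonempty subsets $B_1\to B_2\to\dots\to B_m$ of $B$ such that $p(\phi)=s_k$ for all $\phi\in B_k$ and all $k$.

The relation $\to$ is reflexive and transitive. So deleting a term, or repeating one consecutively, preserves admissibility.

**Lemma 3.4.** *There is a family $(u_i)_{i<\lambda}$ in $B_{Z^{**}}$ such that, whenever $(s_1,\dots,s_m)$ is admissible and $i_1<\dots<i_m<\lambda$, some $\phi\in B$ satisfies $u_{i_k}(\phi)=s_k$ for $k=1,\dots,m$.*

**Proof.** For each of the at most $\mathfrak c$ admissible sequences $s$, fix witnessing sets $B_k^s$. By recursion on $i<\lambda$ we choose $W_i\subset B$ with $|W_i|<\lambda$, an ordinal $\beta_i<\lambda$ and $u_i\in K[0,\beta_i)$ such that:

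(a) $W_i$ meets every $B_1^s$;

(b) if $j<i$, $\phi\in W_j\cap B^s_k$ and $k$ is less than the length of $s$, then some $\phi'\in W_i\cap B^s_{k+1}$ satisfies $\phi'|\beta_j=\phi|\beta_j$;

(c) $\beta_i\ge\beta_j$ for $j<i$, and $u_i=p$ on $W_i$.

Conditions (a) and (b) make fewer than $\lambda$ demands, so $W_i$ exists. The restrictions to $W_i$ of the sets $K[0,\beta)$ form an increasing family of compact subsets of $\mathbb R^{W_i}$, and the restriction of $p$ lies in the closure of their union. By Lemma 3.2 it lies in all of them from some $\beta$ on. This gives (c).

Given $s$ and $i_1<\dots<i_m$, conditions (a) and (b) provide $\phi_k\in W_{i_k}\cap B_k^s$ with $\phi_{k+1}|\beta_{i_k}=\phi_k|\beta_{i_k}$. Then $\phi_m$ and $\phi_k$ agree on $K[0,\beta_{i_k})$, and so

$$u_{i_k}(\phi_m)=u_{i_k}(\phi_k)=p(\phi_k)=s_k.\qquad\square$$

The minimax theorem enters in the next result.

**Proposition 3.5.** *Let $n\in\mathbb N$ and $R>0$. At least one of the following holds.*

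(i) *There are ordinals $\alpha_i<\beta_i<\lambda$ $(i<\lambda)$, with $\beta_i<\alpha_j$ for $i<j$, and vectors $v_i\in K[\alpha_i,\beta_i)$ such that*

$$i_1<\dots<i_{2n}\ \Rightarrow\ \Big\|\sum_{k=1}^{2n}(-1)^kv_{i_k}\Big\|\le R.$$

(ii) *There is an admissible sequence $(s_1,\dots,s_{2n})$ with $\sum_{k=1}^{2n}(-1)^ks_k\ge R$.*

**Proof.** *Step 1: choice of the intervals.* A *scheme* consists of an integer $N\ge2n$, real numbers $r_1,\dots,r_N$, and a probability vector $w$ on the set $P$ of all $2n$-element subsets of $\{1,\dots,N\}$. There are $\mathfrak c$ schemes. If $l$ is the $k$-th smallest element of $Q\in P$, put $\sigma(Q,l):=(-1)^k$.

Given a scheme, define for $\phi=(\phi_Q)\in B^P$ and $1\le l\le N$

$$\psi_l(\phi):=\sum_{Q\ni l}w_Q\,\sigma(Q,l)\,\phi_Q,$$

and consider the compact sets

$$T_l[\alpha,\beta):=\{\phi\in B^P:\psi_l(\phi)(p_\gamma)\ge r_l\text{ for all }\alpha\le\gamma<\beta\}.$$

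By downward recursion put

$$D_{N+1}:=B^P,\qquad D_l:=\overline{D_{l+1}}\cap\bigcup_{\alpha<\lambda}T_l[\alpha,\lambda).$$

Fix $\alpha<\lambda$. The sets $\{\phi|\alpha:\phi\in\overline{D_{l+1}}\cap T_l[\alpha,\beta)\}$ are compact and decrease with $\beta$. By compactness, their intersection over $\alpha<\beta<\lambda$ is the corresponding set for $\beta=\lambda$. Lemma 3.2 and the regularity of $\lambda>\mathfrak c$ therefore give an ordinal $h(\alpha)$, with $\alpha<h(\alpha)<\lambda$, such that for every scheme and every $l$

$$\phi\in\overline{D_{l+1}}\cap T_l[\alpha,h(\alpha))\ \Rightarrow\ \phi|\alpha=\phi'|\alpha\text{ for some }\phi'\in D_l. \tag{5}$$

Choose recursively $\alpha_i$ and $\beta_i:=h(\alpha_i)$ so that $\beta_i<\alpha_j$ for $i<j<\lambda$. We assume that (i) fails, and prove (ii).

*Step 2: there is a scheme with $\sum_lr_l\ge R$ and $D_1\ne\emptyset$.* Each inequality in (i) defines a closed subset of the compact space $\prod_iK[\alpha_i,\beta_i)$. So finitely many of these inequalities are incompatible. List the intervals that they involve, in increasing order, as $[a_l,b_l)$, $l=1,\dots,N$. Let

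$$X:=\Big\{\chi\in(Z^*)^P:\sum_Q\|\chi_Q\|\le1\Big\},\qquad V:=\prod_{l=1}^N\operatorname{co}\{p_\gamma:a_l\le\gamma<b_l\},$$

$$\Phi(\chi,v):=\sum_{Q\in P}\chi_Q\Big(\sum_{l\in Q}\sigma(Q,l)v_l\Big).$$

The set $X$ is weak\* compact and convex, and for every $v\in V$

$$\max_{\chi\in X}\Phi(\chi,v)=\max_{Q\in P}\Big\|\sum_{l\in Q}\sigma(Q,l)v_l\Big\|>R.$$

By Theorem 1.1, a single $\chi\in X$ satisfies $\Phi(\chi,v)\ge R$ for all $v\in V$. Write $\chi_Q=w_Q\phi_Q$, with $w$ a probability vector and $\phi\in B^P$, and set

$$r_l:=\inf\{\psi_l(\phi)(p_\gamma):a_l\le\gamma<b_l\}.$$

Since $\Phi(\chi,v)=\sum_l\psi_l(\phi)(v_l)$, we have $\sum_lr_l\ge R$. From now on we use this scheme, for which $\phi\in T_l[a_l,b_l)$ for all $l$.

Put $\phi^{N+1}:=\phi$. Suppose that $\phi^{l+1}\in D_{l+1}$ and $\phi^{l+1}|b_l=\phi|b_l$. Then $\phi^{l+1}\in T_l[a_l,b_l)$, and (5) gives $\phi^l\in D_l$ with $\phi^l|a_l=\phi|a_l$. As $b_{l-1}<a_l$, this can be continued down to $l=1$. Hence $D_1\ne\emptyset$.

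*Step 3: $D_l\to D_{l+1}$ for $l<N$.* The set $D_{l+1}$ is the union of an increasing family of compact sets indexed by $\lambda$. By Lemma 3.2, its image under $\phi\mapsto\phi|\alpha$ is compact for each $\alpha<\lambda$. This image therefore coincides with that of $\overline{D_{l+1}}$, and $\overline{D_{l+1}}$ contains $D_l$.

*Step 4: conclusion.* For $\phi\in B^P$ write $p(\phi):=(p(\phi_Q))_{Q\in P}$. For $c_l,\dots,c_N\in\mathbb R^P$ define

$$\begin{aligned}
D_N(c_N)&:=\{\phi\in D_N:p(\phi)=c_N\},\\
D_l(c_l,\dots,c_N)&:=\{\phi\in D_l:p(\phi)=c_l,\ \{\phi\}\to D_{l+1}(c_{l+1},\dots,c_N)\}\quad(l<N).
\end{aligned}$$

We claim that these sets cover $D_l$. This is clear for $l=N$. Assume it for $l+1$, and let $\phi\in D_l$. By Step 3, for each $\alpha$ one of the $\mathfrak c$ sets covering $D_{l+1}$ contains some $\phi'$ with $\phi'|\alpha=\phi|\alpha$. By regularity the same set works for cofinally many $\alpha$, hence for all $\alpha$. This proves the claim.

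Choose $c_1,\dots,c_N$ with $D_1(c_1,\dots,c_N)\neq\emptyset$. Then

$$D_1(c_1,\dots,c_N)\to D_2(c_2,\dots,c_N)\to\dots\to D_N(c_N),$$

and all these sets are nonempty. Projecting them onto the coordinate $Q$ shows that $(c_1(Q),\dots,c_N(Q))$ is admissible. So is its subsequence $(c_l(Q))_{l\in Q}$.

By the choice of $p$, we have $p(\psi_l(\phi))\ge r_l$ for every $\phi\in D_l$. Taking $\phi\in D_l(c_l,\dots,c_N)$ and summing over $l$, we get

$$\sum_{Q\in P}w_Q\sum_{l\in Q}\sigma(Q,l)\,c_l(Q)\ge\sum_{l=1}^Nr_l\ge R.$$

One of the inner sums is at least $R$, which is (ii). □

**Theorem 3.6.** *Let $\lambda>\mathfrak c$ be regular, and let $Z$ be a real Banach space with the $\lambda$-order property. Then $\ell_1(\lambda)\hookrightarrow Z^{**}$, or for every $\delta>0$ the space $Z^{**}$ contains a $\delta$-sparse family indexed by $\lambda$.*

**Proof.** Rescale so that $\|p_\alpha\|\le1$ and $\|\tau_\beta\|\le M$. Below, $2i$ is the ordinal product, so that $2i<2i+1<2j<\lambda$ for $i<j<\lambda$.

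Suppose first that for every $\eta>0$ there is an $n$ for which Proposition 3.5(i) holds with $R=\eta n$. Given $\delta$, use this with $\eta<\delta/M$ and put $d_i:=v_{2i+1}-v_{2i}$. Then $d_i(\tau_{\beta_{2i}})=1$, so $\|d_i\|\ge1/M$. Also, any sum of $n$ of the $d_i$ with distinct indices has norm at most $\eta n$. Hence a functional in the unit ball of $Z^{***}$ can have modulus at least $\delta/M$ at fewer than $2n$ of the $d_i$. The family $(d_i/\|d_i\|)$ is therefore $\delta$-sparse.

Otherwise there is $\eta>0$ such that Proposition 3.5(ii) holds with $R=\eta n$ for every $n$. Admissible sequences take values in $[-1,1]$, so at least $\eta n/4$ of the differences $s_{2k}-s_{2k-1}$ are at least $\eta/2$. After deleting terms we obtain, for every $m$, an admissible sequence $(s_1,\dots,s_{2m})$ in which all these differences are at least $\eta/2$.

Put $e_i:=u_{2i+1}-u_{2i}$, with $(u_i)$ as in Lemma 3.4. Let $i_1<\dots<i_m$ and $t_1,\dots,t_m\in\mathbb R$. Replace $s_{2k}$ by $s_{2k-1}$ whenever $t_k\le0$. The sequence remains admissible, so there is $\phi\in B$ with $e_{i_k}(\phi)\ge\eta/2$ if $t_k>0$, and $e_{i_k}(\phi)=0$ otherwise. Arguing likewise with $-t_k$, we obtain

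$$\frac\eta4\sum_k|t_k|\le\Big\|\sum_kt_ke_{i_k}\Big\|\le2\sum_k|t_k|.\qquad\square$$

Large spaces of operators have the order property. This follows from a theorem of Sims and Yost [24]: *every infinite-dimensional closed subspace of a Banach space $E$ lies in a closed subspace $Y$ of the same density for which there is a norm-one linear operator $\Theta:Y^*\to E^*$ with $(\Theta f)|_Y=f$ for all $f\in Y^*$.*

**Lemma 3.7.** *If $\operatorname{dens}E\ge\lambda$, then $\mathrm L(E,E^{**})$ has the $\lambda$-order property.*

**Proof.** By recursion on $\alpha<\lambda$ we choose a subspace $Y_\alpha$, an operator $\Theta_\alpha$ as above, and elements $x_\alpha\in E$, $f_\alpha\in E^*$. By regularity we can take $Y_\alpha$ of density less than $\lambda$ and containing $Y_\beta$ and $x_\beta$ for all $\beta<\alpha$. Since $Y_\alpha\neq E$, we can then arrange that

$$f_\alpha|_{Y_\alpha}=0,\qquad\|f_\alpha\|=f_\alpha(x_\alpha)=1,\qquad\|x_\alpha\|\le2.$$

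Define

$$(p_\alpha x)(f):=\big(\Theta_\alpha(f|_{Y_\alpha})\big)(x),\qquad\tau_\beta(T):=(Tx_\beta)(f_\beta).$$

Then $\|p_\alpha\|\le1$ and $\|\tau_\beta\|\le2$. If $\beta<\alpha$, then $x_\beta\in Y_\alpha$, so $\tau_\beta(p_\alpha)=f_\beta(x_\beta)=1$. If $\beta\ge\alpha$, then $f_\beta$ vanishes on $Y_\alpha$, so $\tau_\beta(p_\alpha)=0$. □

## 4. Application to spaces of operators and to the Lax–Milgram theorem

We first study infinite-dimensional Banach spaces $E$ such that

$$E\widehat\otimes_\varepsilon E\hookrightarrow E,\qquad E^*\hookrightarrow E,\qquad E^{**}\hookrightarrow E. \tag{6}$$

We need a theorem of Rosenthal [17, Theorem 3.4 and the remark following it]: *if $\kappa$ is infinite and an operator from $c_0(\kappa)$ into a Banach space $Y$ is bounded away from zero on the unit vector basis, then $c_0(\kappa)\hookrightarrow Y$.* The use of Rademacher functions in the next proof is classical; compare [15].

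**Lemma 4.1.** *Let $E$ be infinite-dimensional and satisfy (6), and let $\kappa$ be an infinite cardinal.*

(i) *$\ell_1\hookrightarrow E$.*

(ii) *If $\ell_1(\kappa)\hookrightarrow E$, then $\ell_\infty(\kappa,E)\hookrightarrow E$.*

(iii) *If for every $\delta>0$ the space $E$ contains a $\delta$-sparse family indexed by $\kappa$, then $\ell_1(\kappa)\hookrightarrow E$.*

**Proof.** We begin with an observation:

$$Y\subset E\text{ and }c_0(\kappa)\text{ embeds in a quotient of }Y\ \Rightarrow\ \ell_1(\kappa)\hookrightarrow E. \tag{7}$$

Indeed, $\ell_1(\kappa)$ is then a quotient of a subspace of $Y^*$, and $Y^*$ is a quotient of $E^*$. Two applications of the lifting property of $\ell_1(\kappa)$ give $\ell_1(\kappa)\hookrightarrow E^*\hookrightarrow E$.

(i) If $E$ has the Schur property, use Rosenthal's $\ell_1$ theorem [18]. Otherwise use Theorem 2.6 and (7).

(ii) Let $(e_i)_{i<\kappa}$ in $E$ be equivalent to the basis of $\ell_1(\kappa)$, and let $\nu$ be Haar measure on $\{-1,1\}^\kappa$. Since $L_\infty(\nu)$ is injective, there is an operator $E\to L_\infty(\nu)$ sending $e_i$ to the $i$-th coordinate function. These functions are orthonormal in $L_2(\nu)$. We thus obtain an operator

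$$S:E\to\ell_2(\kappa),\qquad Sx=(f_i(x))_{i<\kappa},$$

whose coordinate functionals $f_i$ are biorthogonal to the $e_i$. For every finitely supported $t$ and every $j$,

$$\frac{|t_j|}{\|e_j\|^2}\le\Big\|\sum_it_if_i\otimes f_i\Big\|=\sup_{x,x'\in B_E}\Big|\sum_it_if_i(x)f_i(x')\Big|\le\|S\|^2\max_i|t_i|.$$

So $c_0(\kappa)\hookrightarrow E^*\widehat\otimes_\varepsilon E^*\hookrightarrow E$. Consequently $c_0(\kappa,E)=c_0(\kappa)\widehat\otimes_\varepsilon E\hookrightarrow E$, and

$$\ell_\infty(\kappa,E)\subset\ell_\infty(\kappa,E^{**})=c_0(\kappa,E)^{**}\hookrightarrow E^{**}\hookrightarrow E.$$

(iii) Take $\delta$ from Lemma 2.2, and apply that lemma to a family $\mathbf y$ indexed by $\kappa$ for which all members of $\mathcal F_\delta(\mathbf y)$ have at most $n$ elements. Let $z_i$ be the class of $(x_i^m)_m$ in $\ell_\infty(\mathbb N,E)/c_0(\mathbb N,E)$. Then $\|z_i\|=1$. Using (2) with $d\equiv m$ and letting $m\to\infty$, we get

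$$\Big\|\sum_it_iz_i\Big\|\le\frac n\delta\max_i|t_i|.$$

By Rosenthal's theorem, $c_0(\kappa)$ embeds in this quotient. Since $\ell_\infty(\mathbb N,E)\hookrightarrow E$ by (i) and (ii), we can apply (7). □

**Proposition 4.2.** *Let $E$ be infinite-dimensional and satisfy (6). Let $\lambda$ be the least cardinal such that $\ell_1(\lambda)$ does not embed in $E$. Then $\lambda\le\operatorname{dens}E$, and $\lambda$ is strongly inaccessible: it is uncountable and regular, and $2^\kappa<\lambda$ whenever $\kappa<\lambda$.*

**Proof.** By Lemma 4.1(i), $\lambda$ is uncountable. Let $\kappa<\lambda$ be infinite. An independent family of $2^\kappa$ subsets of $\kappa$ gives $\ell_1(2^\kappa)\hookrightarrow\ell_\infty(\kappa)$, so $2^\kappa<\lambda$ by Lemma 4.1(ii). In particular $\lambda$ is a limit cardinal. Every smaller cardinal is at most $\operatorname{dens}E$, and hence so is $\lambda$.

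For each infinite regular $\kappa<\lambda$ there is an operator $U_\kappa:\ell_1(\kappa)\to E$ with

$$\|t\|\le\|U_\kappa t\|\le4\|t\|.$$

This is James's blocking argument [12]. Start from any embedding $U$. Let $m_\alpha$ be the infimum of $\|Ut\|$ over unit vectors with finite support in $[\alpha,\kappa)$, and let $m:=\sup_\alpha m_\alpha$. Choose $\alpha$ with $m_\alpha\ge m/2$. Then choose recursively $\kappa$ unit vectors $t$ with disjoint finite supports in $[\alpha,\kappa)$ and $\|Ut\|\le2m$. Their closed span is isometric to $\ell_1(\kappa)$, and the restriction of $2U/m$ to it is as required.

Suppose that $\lambda$ is singular. Then $\lambda=\sup_{j<\theta}\kappa_j$ for an infinite cardinal $\theta<\lambda$ and infinite regular cardinals $\kappa_j<\lambda$. The map

$$t\mapsto\big(U_{\kappa_j}(t|_{\kappa_j})\big)_{j<\theta}$$

embeds $\ell_1(\lambda)$ in $\ell_\infty(\theta,E)$, which embeds in $E$ by Lemma 4.1(ii). This contradicts the definition of $\lambda$. □

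We can now prove the main result.

**Theorem 4.3.** *Let $E$ be a Banach space with $\dim E>1$. Then $\mathrm L(E)\hookrightarrow E$ and $E^{**}\hookrightarrow E^*$ cannot both hold.*

**Proof.** Suppose that they do. Then $E$ is infinite-dimensional, and

$$E\hookrightarrow E^{**}\hookrightarrow E^*\hookrightarrow\mathrm L(E)\hookrightarrow E.$$

Hence $E\widehat\otimes_\varepsilon E\hookrightarrow E^*\widehat\otimes_\varepsilon E\subset\mathrm L(E)\hookrightarrow E$, and (6) holds.

Let $\lambda$ be as in Proposition 4.2. It is regular, greater than $\mathfrak c$ and at most $\operatorname{dens}E$. By Lemma 3.7, $Z:=\mathrm L(E,E^{**})$ has the $\lambda$-order property. Moreover $Z\hookrightarrow\mathrm L(E)\hookrightarrow E$, and so

$$Z^{**}\hookrightarrow E^{**}\hookrightarrow E.$$

Since $\ell_1(\lambda)$ does not embed in $E$, the second alternative of Theorem 3.6 holds.

Let $J:Z^{**}\to E$ be an operator with $\|v\|\le\|Jv\|\le C\|v\|$. If $(y_i)$ is $(\delta/C)$-sparse in $Z^{**}$, then $(Jy_i/\|Jy_i\|)$ is $\delta$-sparse in $E$. Thus $E$ contains a $\delta$-sparse family indexed by $\lambda$ for every $\delta>0$. Lemma 4.1(iii) gives $\ell_1(\lambda)\hookrightarrow E$, a contradiction. □

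**Corollary 4.4.** *If $\dim E>1$, then $\mathrm L(E)$ cannot be isomorphic both to a subspace and to a quotient of $E$. In particular, it is isomorphic neither to $E$ nor to a complemented subspace of $E$.*

**Proof.** For nonzero $g\in E^*$, the operator $T\mapsto g\circ T$ maps $\mathrm L(E)$ onto $E^*$. So if $\mathrm L(E)$ is a quotient of $E$, then $E^*$ is one too, and $E^{**}\hookrightarrow E^*$ by duality. Now apply Theorem 4.3. □

We return to problem (1).

**Corollary 4.5.** *Let $E$, $F$ and $G$ be Banach spaces with $\dim E>1$. Assume that $E$ is isomorphic to a complemented subspace of $F$ and to a subspace of $G$, as happens when $E=F=G$. Then no continuous bilinear mapping $a:E\times F\to G$ satisfies (1). More generally, there is no bounded linear operator $S:\mathrm L(F,G)\to E$ with $T=a(ST,\cdot)$ for all $T$.*

**Proof.** If (1) holds, the open mapping theorem provides such an $S$. The existence of $S$ makes $\mathrm L(F,G)$, and hence $\mathrm L(E,G)$, isomorphic to a complemented subspace of $E$. The space $\mathrm L(E,G)$ contains a copy of $\mathrm L(E)$ and has $E^*$ as a quotient. So $\mathrm L(E)\hookrightarrow E$ and $E^{**}\hookrightarrow E^*$, contrary to Theorem 4.3. □

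For smaller spaces of operators, such as the compact ones, we obtain a weaker conclusion.

**Corollary 4.6.** *Let $\dim E>1$, and let $\mathcal A$ be a closed subspace of $\mathrm L(E)$ containing the finite-rank operators. If $\mathcal A$ is isomorphic to a complemented subspace of $E$, then $\ell_1(\kappa)\hookrightarrow E$ for all $\kappa$ below some strongly inaccessible cardinal. In particular, $E$ is neither separable nor reflexive.*

**Proof.** The space $\mathcal A$ contains $E^*\widehat\otimes_\varepsilon E$ and a complemented copy of $E^*$. As in the proofs of Theorem 4.3 and Corollary 4.4, $E$ is infinite-dimensional and satisfies (6). Apply Proposition 4.2. □

**Remark 4.7.** Theorems 2.6 and 4.3 and their corollaries also hold for complex spaces. Section 2, Lemmas 3.7 and 4.1 and Proposition 4.2 carry over, with unimodular scalars in place of signs and Dor's complex form [8] of the $\ell_1$ theorem.

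In the proof of Theorem 4.3, apply Theorem 3.6 to the real space underlying $Z$, with the functionals $\operatorname{Re}\tau_\beta$. If the first alternative holds, then $E$ contains a real copy of $\ell_1(\lambda)$. The construction in Lemma 4.1(ii) then gives $\lambda$ real functionals $f_i$ which are bounded away from zero and satisfy an upper $\ell_2$ estimate. After normalization they are $\delta$-sparse for every $\delta$, and they lie in the real dual of $E$, which embeds in $E$.

So in either case the real space $E$ has $\delta$-sparse families indexed by $\lambda$ for all $\delta$. A family that is $(\delta/2)$-sparse over $\mathbb R$ is $\delta$-sparse over $\mathbb C$, and Lemma 4.1(iii) gives the same contradiction.

Corollary 4.4 has no counterpart comparing $\mathrm L(E)$ with $E^*$. This follows quickly from a theorem of Johnson.

**Example 4.8.** Let $E$ be the $\ell_1$-sum of a sequence that is dense, for the Banach–Mazur distance, in the class of finite-dimensional spaces, with each term repeated infinitely often. Johnson [13] proved that the dual of every separable Banach space is isomorphic to a complemented subspace of $E^*$. Now $E$ has a separable predual $E_*$, so this applies to $\mathrm L(E)=(E\widehat\otimes_\pi E_*)^*$. Conversely, $E^*$ is complemented in $\mathrm L(E)$, and $E^*$ is isomorphic to $\ell_\infty(\mathbb N,E^*)$. By Pełczyński's decomposition method, $\mathrm L(E)$ is isomorphic to $E^*$. □

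Two questions are not settled here. Can $\mathrm L(E)$ embed in an infinite-dimensional $E$ when $E^{**}$ does not embed in $E^*$? Can $\mathrm L(E)$ be a quotient of an infinite-dimensional $E$? The second is Semenov's question for an arbitrary Banach space, with no uniqueness required. By Corollary 4.5, in any such example the solutions could not be chosen to depend linearly and continuously on the data.
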